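\documentclass[twocolumn]{autart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{lmodern}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\par\noindent\textit{#1.}\quad}{\hfill$\square$\par}

\begin{document}

\begin{frontmatter}

\title{Sharp Predictor-Based Stabilization of a Delayed Shoreline--Bathymetry System with Known Time-Varying Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A one-dimensional shoreline equation with delayed actuation, coupled in both directions to an unactuated two-dimensional bathymetric equation, is considered. The reaction and coupling coefficients are bounded measurable functions of space and time, known over a finite preview horizon.
The small-gain condition of Ciss\'e and Boutayeb is replaced by a necessary and sufficient one: the supremum of the decay rates achievable uniformly in the initial time is identified as a growth exponent of unobservable adjoint solutions. It is independent of the delay, and every smaller rate is attained by a finite-rank predictor state feedback.
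Under bathymetric coercivity, an explicit stabilizability condition with optimal leading constant is given in terms of the longest actuator gap. When there is no gap, it places no restriction on the coupling or the delay, and shoreline measurements suffice.
Without coercivity, and for every nonzero actuator profile, all decay rates are achievable for a dense \(G_\delta\) set of coefficients in \(L^\infty\).
Examples show that coercivity alone does not imply stabilizability and that preview cannot be dispensed with in general.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Shoreline migration and nearshore bed evolution interact across domains of different dimensions. Ciss\'e and Boutayeb \cite{CB} describe this interaction by two parabolic equations with time-varying first-order couplings, controlled through a delayed input on the shoreline. Their main result \cite[Theorem~11]{CB} gives exponential stabilization at a rate \(\theta<\mu_v/2\) if the bathymetric operator is coercive with constant \(\mu_v\) and a small-gain condition \(\Gamma(\theta)<1\) holds. That condition jointly restricts the coupling, the time variation of the shoreline reaction coefficient, and the delay.

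For autonomous parabolic systems, stabilizability is characterized by the Fattorini--Hautus test \cite{BT}, also in the presence of a constant input delay \cite{DTV}. A counterpart is available for time-periodic systems \cite{BMRR}. These criteria rest on spectral decompositions and do not cover general time dependence. Kunisch and Rodrigues \cite{KR} extend predictor compensation \cite{Art} to nonautonomous parabolic equations. They assume that a stabilizing delay-free gain exists and verify this for scalar equations.

For underactuated systems, the existence of such a gain is the main difficulty. Cascades on a common domain are stabilized in \cite{KF}. For first-order couplings on a common domain, Duprez and Lissy \cite{DL1,DL2} prove null controllability when the coefficients are constant, or smooth and nondegenerate on an open control region. They also show that approximate controllability can fail. In the present model the coefficients are only measurable, the actuated set may have empty interior, and the adjoint shoreline equation sees only a transverse integral of the two-dimensional component.

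The following results are obtained for the model and coefficient class of \cite{CB}, with an arbitrary constant delay.
\begin{itemize}
\item \textbf{Exact stabilizability criterion.}
A delay-independent critical rate \(\theta_*\) is identified. Every rate below \(\theta_*\) is achieved by a finite-rank predictor feedback. No rate above it is achievable, uniformly in the initial time, by any input.

\item \textbf{Explicit conditions.}
Under coercivity, \(\theta_*\) is bounded below in terms of the longest interval on which the actuator profile vanishes. If there is no such interval, every rate below \(\mu_v\) is achieved for arbitrary coupling. A structured class, containing the coercive models with constant nonzero couplings and constant bathymetric reaction, is stabilized by every nonzero profile.

\item \textbf{Generic rapid stabilization.}
For every nonzero profile, \(\theta_*=+\infty\) on a dense \(G_\delta\) set of coefficients in \(L^\infty\). Neither coercivity nor smallness is assumed.

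\item \textbf{Optimality.}
The leading constant in the gap condition cannot be improved, and some coercive systems are not stabilizable.
\end{itemize}

The feedback uses more information than that of \cite{CB}. It requires the coefficients over a finite future horizon, which for constant or periodic coefficients amounts to knowing the model. Proposition~\ref{prop:preview} shows that some preview is unavoidable in this generality. The full state is measured in general, but under coercivity the shoreline suffices for rates below \(\mu_v\).

Several ideas are borrowed. Limit equations are used as in the dichotomy theory of Sacker and Sell \cite{SS} and the finite-dimensional control theory of Johnson and Nerurkar \cite{JN}. The link between weak observability and stabilization is that of \cite{TWX}, and the time-varying predictor is that of \cite{KR}. Poincar\'e inequalities between actuators are used as in \cite{AT}.

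Section~\ref{sec:model} presents the model and its adjoint. Section~\ref{sec:control} develops the feedback and the estimates of \(\theta_*\), leading to Theorem~\ref{thm:main}. Examples are given in Section~\ref{sec:examples}, followed by the conclusion.

\section{Mathematical Model and Adjoint Structure}
\label{sec:model}

This section recalls the model, defines the critical rate, and proves the compactness and unique continuation properties used later.

\subsection{Mathematical Model}

Let \(I=(0,\ell)\), \(\Omega=I\times(0,d)\), and \(D>0\). The system of \cite{CB} is
\begin{align}
u_t&=\epsilon_1u_{xx}+\alpha_1u-\int_0^d\lambda_1v_x\,dy+gU(t-D),
\label{eq:u}\\
v_t&=\epsilon_2v_{xx}+\bar\epsilon_2v_{yy}+\alpha_2v-\lambda_2u_x,
\label{eq:v}
\end{align}
with homogeneous Dirichlet conditions for \(u\) on \(\partial I\) and homogeneous Neumann conditions for \(v\) on \(\partial\Omega\). Throughout, \(\epsilon_1,\epsilon_2,\bar\epsilon_2>0\), all functions are real,
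\[
\alpha_1,\lambda_2\in L^\infty(I\times\mathbb R_+),
\quad
\alpha_2,\lambda_1\in L^\infty(\Omega\times\mathbb R_+),
\]
and \(g\in L^\infty(I)\) is such that \(E:=\{g\ne0\}\) has positive measure.

Write \(c=(\alpha_1,\alpha_2,\lambda_1,\lambda_2)\), and let \(\mathcal C(J)\) be the \(L^\infty\) space of such quadruples on a time interval \(J\). Its closed balls are compact and metrizable in the weak-\(*\) topology. Set
\[
M_{12}=\sqrt d\,\|\lambda_1\|_\infty,\quad
M_{21}=\sqrt d\,\|\lambda_2\|_\infty,
\]
and \(\Lambda=M_{12}M_{21}\). Unlabeled norms and inner products are those of \(L^2\). The spaces are \(X=L^2(I)\),
\[
\mathcal H=L^2(I)\times L^2(\Omega),\quad
\mathcal V=H_0^1(I)\times H^1(\Omega).
\]
For \(\xi=(u,v)\) and \(\eta=(\phi,\psi)\) in \(\mathcal V\), define
\begin{align*}
-\langle A(t)\xi,\eta\rangle
&=\int_I(\epsilon_1u_x\phi_x-\alpha_1u\phi)\\
&\quad+\int_\Omega(\epsilon_2v_x\psi_x+\bar\epsilon_2v_y\psi_y-\alpha_2v\psi)\\
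&\quad+\int_\Omega(\lambda_1v_x\phi+\lambda_2u_x\psi),
\end{align*}
and let \(Bw=(gw,0)\). The system becomes \(\dot\xi=A(t)\xi+BU(t-D)\).

The form is bounded and satisfies a G{\aa}rding inequality. By variational theory \cite{LM}, the Cauchy problem for \(\dot\xi=A(t)\xi+f\) on \((s,s+T)\) has a unique solution, with
\begin{equation}
\begin{aligned}
\|\xi\|_{C(\mathcal H)}&+\|\xi\|_{L^2(\mathcal V)}+\|\dot\xi\|_{L^2(\mathcal V')}\\
&\le C_T\bigl(\|\xi(s)\|+\|f\|_{L^2(\mathcal V')}\bigr).
\end{aligned}
\label{eq:energy}
\end{equation}
The evolution operator satisfies \(\|\Phi(t,s)\|\le e^{\omega(t-s)}\). The constants \(C_T\) and \(\omega\ge0\) are independent of \(s\) and uniform on bounded sets of coefficients. Such estimates also hold for the backward adjoint problem, and after adding to \(A(t)\) a bounded, strongly measurable family of operators on \(\mathcal H\).

The actuator state is \(z(r,t)=U(t-D+r)\), \(0<r<D\), and \(\mathcal X=\mathcal H\times L^2(0,D;X)\). The system is called \emph{uniformly stabilizable at rate} \(\theta\in\mathbb R\) if there is \(M\) such that, for every \(s\ge0\) and every initial state in \(\mathcal X\), some input gives
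\begin{equation}
\|(\xi,z)(t)\|_{\mathcal X}\le Me^{-\theta(t-s)}\|(\xi,z)(s)\|_{\mathcal X},\quad t\ge s.
\label{eq:decay}
\end{equation}
Bathymetric coercivity is assumed only where stated. It means that, for some \(\mu_v>0\), almost every \(t\), and all \(f\in H^1(\Omega)\),
\begin{equation}
\epsilon_2\|f_x\|^2+\bar\epsilon_2\|f_y\|^2-\int_\Omega\alpha_2f^2
\ge\mu_v\|f\|_{H^1(\Omega)}^2.
\label{eq:coercive}
\end{equation}

\subsection{Structural Properties of the Adjoint System}

An \emph{adjoint solution} is an energy solution \(\eta=(\phi,\psi)\) of \(-\dot\eta=A(t)^*\eta\), so that \(\eta(s)=\Phi(t,s)^*\eta(t)\) for \(s\le t\). With \(\Psi=\int_0^d\psi\,dy\), it satisfies
\begin{equation}
\begin{aligned}
-\phi_t&=(\epsilon_1\phi_x+\lambda_2\Psi)_x+\alpha_1\phi,\\
-\psi_t&=(\epsilon_2\psi_x+\lambda_1\phi)_x+\bar\epsilon_2\psi_{yy}+\alpha_2\psi.
\end{aligned}
\label{eq:adjoint}
\end{equation}
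It is \emph{unobservable} if \(B^*\eta=g\phi\) vanishes identically.

Let \(\mathcal L(c)\) be the set of weak-\(*\) limits in \(\mathcal C(\mathbb R_+)\) of translates \(c(s_n+\cdot)\) with \(s_n\to\infty\). This set is nonempty, weak-\(*\) compact, and invariant under forward translation. The \emph{critical rate} is
\begin{equation}
\theta_*:=\inf_\eta\ \limsup_{t\to\infty}\frac1t\log\|\eta(t)\|.
\label{eq:critical}
\end{equation}
The infimum runs over all unobservable solutions on \([0,\infty)\) with \(\eta(0)\neq0\) and coefficients in \(\mathcal L(c)\), and \(\inf\emptyset=+\infty\). The delay does not enter this definition.

\begin{lemma}[Compactness of adjoint solutions]
\label{lem:compact}
Let \(c_n\to\hat c\) weakly-\(*\) in \(\mathcal C(0,T)\), and let \(\eta_n\) be adjoint solutions for \(c_n\) with \(\eta_n(T)\rightharpoonup p\) in \(\mathcal H\). Let \(\eta\) be the adjoint solution for \(\hat c\) with \(\eta(T)=p\). Then \(\eta_n\to\eta\) in \(L^2(0,T;\mathcal H)\), and \(\eta_n(t)\to\eta(t)\) in \(\mathcal H\) for \(0\le t<T\).
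\end{lemma}

\begin{proof}
By \eqref{eq:energy} and the Aubin--Lions lemma, a subsequence converges weakly in \(L^2(\mathcal V)\cap H^1(\mathcal V')\) and strongly in \(L^2(\mathcal H)\). In the weak formulation, \(c_n\) multiplies only undifferentiated components of \(\eta_n\), so these terms pass to the limit. Uniqueness identifies the limit as \(\eta\) and gives convergence of the whole sequence. In particular, \(\eta_n(t)\rightharpoonup\eta(t)\) for every \(t\).

Let \(\Phi_0\) be the semigroup corresponding to \(c=0\). The terms containing \(c_n\) are bounded in \(L^\infty(0,T;\mathcal V')\), so \eqref{eq:energy} gives
\[
\|\eta_n(t)-\Phi_0(\delta)\eta_n(t+\delta)\|\le C\sqrt\delta,
\quad 0<\delta<T-t.
\]
Each \(\Phi_0(\delta)\) is compact. Hence \(\{\eta_n(t)\}\) is totally bounded, and the convergence is strong.
\end{proof}

Let a subscript \(j\ge0\) denote the coefficient along the normalized function \(\cos(j\pi y/d)\), so that \(\psi_0=\Psi/\sqrt d\). Each component \(f\in\{\phi,\psi_0,\psi_1,\dots\}\) satisfies
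\[
-f_t+\nu f=(\epsilon f_x+G_f)_x+H_f,
\]
where \((\epsilon,\nu,G_f,H_f)\) equals \((\epsilon_1,0,\lambda_2\Psi,\alpha_1\phi)\) for \(f=\phi\), and
\[
\bigl(\epsilon_2,\ \bar\epsilon_2(j\pi/d)^2,\ (\lambda_1\phi)_j,\ (\alpha_2\psi)_j\bigr)
\]
for \(f=\psi_j\). For a smooth compactly supported \(\zeta(t)\), the averaged flux
\[
q_f(x):=\int\zeta\,(\epsilon f_x+G_f)\,dt
\]
therefore belongs to \(H^1(I)\), with
\begin{equation}
q_f'=\int\bigl(\zeta'f+\nu\zeta f-\zeta H_f\bigr)\,dt.
\label{eq:flux}
\end{equation}
Two standard facts are used repeatedly. The derivative of an \(H^1\) function vanishes almost everywhere on its zero set. On bounded time intervals, the maps \(x\mapsto\phi(x,\cdot)\) and \(x\mapsto\psi(x,\cdot,\cdot)\) are continuous with values in \(L^2\).

The next proof adapts the Carleman method for parabolic unique continuation, as in \cite{SaS}, to primitives of the components.

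\begin{lemma}[Unique continuation]
\label{lem:uc}
Let \(\eta\) be an adjoint solution on \([0,1]\). If \(\phi=0\) on \(E\times(0,1)\) and \(\psi=0\) on \(E\times(0,d)\times(0,1)\), then \(\eta(0)=0\).
\end{lemma}

\begin{proof}
Let \(x_0\in I\) be a density point of \(E\). For each component, \(f\), \(f_x\), and \(G_f\) vanish on \(E\times(0,1)\). By continuity, \(f(x_0,\cdot)=0\) and \(q_f(x_0)=0\). Set \(W_f=\int_{x_0}^xf\) and \(L=-\partial_t-\epsilon\partial_{xx}+\nu\). Integration of \eqref{eq:flux} gives
\begin{equation}
LW_f=G_f+\int_{x_0}^xH_f.
\label{eq:primitive}
\end{equation}
Thus \(\partial_tW_f,\partial_{xx}W_f\in L^2\). Since \(W_f=\partial_xW_f=0\) at \(x_0\), this regularity persists when \(W_f\) is replaced by zero for \(x<x_0\). This replacement is made from now on.

Define \(\rho=\ell+1-x\), \(k=4(\ell+1)^2\), and
\[
\Theta(x,t)=\tfrac12\rho^2-k\bigl(t-\tfrac12\bigr)^2.
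\]
For \(W\in C_c^\infty(I\times(0,1))\) and \(F=e^{\tau\Theta}W\), one has \(e^{\tau\Theta}LW=L_1F+L_2F\), where
\begin{align*}
L_1F&=-\epsilon F_{xx}+(\nu+\tau\Theta_t-\epsilon\tau^2\rho^2)F,\\
L_2F&=-F_t-\epsilon\tau(2\rho F_x-F).
\end{align*}
Integration by parts yields
\begin{align*}
2\langle L_1F,L_2F\rangle
&=4\epsilon^2\tau\|F_x\|^2+4\epsilon^2\tau^3\|\rho F\|^2\\
&\quad-2k\tau\|F\|^2.
\end{align*}
Since \(\rho\ge1\) and \(e^{\tau\Theta}W_x=F_x+\tau\rho F\),
\begin{equation}
\epsilon^2\tau\|e^{\tau\Theta}W_x\|^2\le\|e^{\tau\Theta}LW\|^2,
\quad\tau\ge\sqrt k/\epsilon,
\label{eq:carleman}
\end{equation}
independently of \(\nu\).

Fix \(\gamma>1/2\). Let \(\chi=\chi_0(\Theta)\), where \(\chi_0\) is smooth and nondecreasing, vanishes near \((-\infty,1/2]\), and equals one on \([\gamma,\infty)\). Then \(\chi W_f\) has compact support in \(I\times(0,1)\), and \eqref{eq:carleman} applies to it by mollification.

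Put \(m^2=\sum_ff^2\) and \(\varrho=\chi e^{\tau\Theta}\). Parseval's identity gives \(\sum_f(G_f^2+H_f^2)\le Cm^2\). As \(\varrho\) is nonincreasing in \(x\),
\[
\varrho^2\int_{x_0}^xm^2\le\int_{x_0}^x\varrho^2m^2,\qquad x>x_0.
\]
The terms containing derivatives of \(\chi\) involve only \(W_f\) and \(f\), with coefficients independent of \(\nu\), and are supported in \(\{\Theta\le\gamma\}\). Summing \eqref{eq:carleman} over \(f\) and using \eqref{eq:primitive} therefore gives, with norms on \((x_0,\ell)\times(0,1)\),
\[
\tau\|\varrho m\|^2\le C\|\varrho m\|^2+C(1+\tau)e^{2\tau\gamma},
\]
where \(C\) does not depend on \(\tau\). Letting \(\tau\to\infty\), and then \(\gamma\downarrow1/2\), shows that \(m=0\) on \(\{x>x_0,\ \Theta>1/2\}\). This open set contains \((x_0,\ell)\times\{1/2\}\), so continuity in time gives \(\eta(1/2)=0\) for \(x>x_0\). The reflection \(x\mapsto\ell-x\) treats \(x<x_0\). Hence \(\eta(0)=\Phi(1/2,0)^*\eta(1/2)=0\).
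\end{proof}

Unobservability gives only \(\phi=0\) on \(E\). The missing information on \(\psi\) is recovered after inserting small jumps into the coefficients.

\begin{lemma}[Removal of unobservable solutions]
\label{lem:perturb}
For \(c\in\mathcal C(0,1)\) and \(\delta>0\), there is \(b=(0,b_\alpha,0,b_\lambda)\) with \(\|b\|_\infty\le\delta\) such that every unobservable solution for \(c+b\) on \([0,1]\) satisfies \(\eta(0)=0\).
\end{lemma}

\begin{proof}
Let \(E_0\subset E\) consist of the density points of \(E\) that are Lebesgue points of the \(L^2\)-valued maps \(x\mapsto\lambda_2(x,\cdot)\) and \(x\mapsto\alpha_2(x,\cdot,\cdot)\). It has full measure in \(E\) and no isolated points. Choose distinct \(x_k\in E_0\) and integers \(j(k)\ge0\), \(k\ge1\), so that \(\{x_k:j(k)=j\}\) is dense in \(E_0\) for each \(j\). Define
\begin{align*}
b_\lambda(x)&=\delta\sum_{k\ge1}2^{-k}\mathbf 1_{\{x>x_k\}},\\
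b_\alpha(x,y)&=\delta\sum_{k\ge1}2^{-k}\mathbf 1_{\{x>x_k\}}\cos\frac{j(k)\pi y}{d}.
\end{align*}
By uniform convergence, the jump of each sum at \(x_k\) is that of its \(k\)th term.

Let \(\eta\) be unobservable for \(c+b\). For almost every \(x\in E\),
\[
q_\phi(x)=\int\zeta\,(\lambda_2+b_\lambda)\Psi\,dt.
\]
Average this identity over \(E\cap(x_k,x_k+r)\) and over \(E\cap(x_k-r,x_k)\), subtract, and let \(r\to0\). Since \(q_\phi\) and \(x\mapsto\Psi(x,\cdot)\) are continuous and \(x_k\in E_0\), the result is
\[
0=\delta2^{-k}\int\zeta(t)\Psi(x_k,t)\,dt.
\]
As \(\zeta\) and \(k\) are arbitrary, \(\Psi=0\) on \(E_0\times(0,1)\).

It follows that \(q_{\psi_0}\), and hence \(q_{\psi_0}'\), vanishes almost everywhere on \(E\). By \eqref{eq:flux},
\[
\iint\zeta\,(\alpha_2+b_\alpha)\psi\,dy\,dt=0
\quad\text{for a.e. }x\in E.
\]
The same comparison of one-sided averages gives \(\psi_{j(k)}(x_k,\cdot)=0\). By density, every \(\psi_j\) vanishes on \(E_0\times(0,1)\), and Lemma~\ref{lem:uc} applies.
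\end{proof}

\section{Predictor-Based Stabilization up to the Critical Rate}
\label{sec:control}

The critical rate is first related to the delay-free system
\begin{equation}
\dot\xi=A(t)\xi+Bw.
\label{eq:free}
\end{equation}
It is then estimated from the coefficients, and the delay is compensated in the last step.

\subsection{Finite-Rank Feedback Design}

\begin{proposition}[Upper limit on the decay rate]
\label{prop:necessary}
Suppose that, for all \(s\ge0\) and \(\xi(s)\in\mathcal H\), some input in \eqref{eq:free} gives, for every \(T>0\),
\begin{align*}
\|\xi(s+T)\|&\le Me^{-\theta T}\|\xi(s)\|,\\
\|w\|_{L^2(s,s+T;X)}&\le C_T\|\xi(s)\|,
\end{align*}
where \(M\) is fixed and \(C_T\) depends only on \(T\). Then \(\theta\le\theta_*\).
\end{proposition}

\begin{proof}
For an adjoint solution, \(\frac d{dt}\langle\xi,\eta\rangle=\langle w,B^*\eta\rangle\). The choice \(\xi(s)=\eta(s)\) gives
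\[
\|\eta(s)\|\le Me^{-\theta T}\|\eta(s+T)\|+C_T\|B^*\eta\|_{L^2(s,s+T;X)}.
\]
By Lemma~\ref{lem:compact} with a fixed terminal value, this inequality holds on \([0,T]\) for all coefficients in \(\mathcal L(c)\). Every solution admitted in \eqref{eq:critical} thus satisfies \(\|\eta(T)\|\ge M^{-1}e^{\theta T}\|\eta(0)\|\) for all \(T\).
\end{proof}

The converse starts from an observability inequality. Let \(P_N\) be the orthogonal projection of \(X\) onto the span of \(\sin(j\pi x/\ell)\), \(1\le j\le N\).

\begin{proposition}[Finite-rank weak observability]
\label{prop:obs}
If \(\theta<\theta_*\), there are integers \(T,N\ge1\) such that, for all \(s\ge N\), every adjoint solution for \(c\) on \([s,s+T]\) satisfies
\begin{equation}
\begin{aligned}
\|\eta(s)\|^2&\le N\int_s^{s+T}\|P_NB^*\eta\|^2\,dt\\
&\quad+e^{-2\theta T}\|\eta(s+T)\|^2.
\end{aligned}
\label{eq:obs}
\end{equation}
\end{proposition}

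\begin{proof}
The first claim is that, for some integer \(T\), all unobservable solutions on \([0,T]\) with coefficients in \(\mathcal L(c)\) satisfy
\begin{equation}
\|\eta(0)\|\le\tfrac12e^{-\theta T}\|\eta(T)\|.
\label{eq:uniform}
\end{equation}
Otherwise, for every \(n\) there is such a solution \(\eta_n\) on \([0,n]\) with \(\|\eta_n(n)\|<2e^{\theta n}\|\eta_n(0)\|\). Fix \(\sigma\in(\theta,\theta_*)\). Let \(k_n\) maximize \(e^{-\sigma k}\|\eta_n(k)\|\) over \(k=0,\dots,n\), and set \(m_n=n-k_n\). Then
\begin{align*}
\|\eta_n(0)\|&\le e^{-\sigma k_n}\|\eta_n(k_n)\|\\
&<2e^{-\sigma k_n+\omega m_n+\theta n}\|\eta_n(0)\|.
\end{align*}
Hence \((\sigma-\theta)n<(\sigma+\omega)m_n+\log2\), and \(m_n\to\infty\).

The solutions \(\tilde\eta_n=\eta_n(k_n+\cdot)/\|\eta_n(k_n)\|\) have coefficients in \(\mathcal L(c)\) and satisfy \(\|\tilde\eta_n(j)\|\le e^{\sigma j}\) for \(j=0,\dots,m_n\). Lemma~\ref{lem:compact} and a diagonal extraction give an unobservable solution on \([0,\infty)\), with coefficients in \(\mathcal L(c)\), such that \(\|\eta(0)\|=1\) and \(\|\eta(t)\|\le e^{\omega}e^{\sigma\lceil t\rceil}\). This contradicts \(\sigma<\theta_*\) and proves \eqref{eq:uniform}.

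With this \(T\), suppose that \eqref{eq:obs} fails for each \(N\) at some \(s_N\ge N\). Translate the offending solutions to \([0,T]\) and normalize them by \(\|\eta_N(T)\|=1\). Then
\[
\|\eta_N(0)\|>e^{-\theta T},\quad
\int_0^T\|P_NB^*\eta_N\|^2\,dt\le\frac{e^{2\omega T}}N.
\]
By Lemma~\ref{lem:compact}, a subsequence converges to an adjoint solution with coefficients in \(\mathcal L(c)\). This solution is unobservable, because \(P_N\) tends strongly to the identity. It satisfies \(\|\eta(0)\|\ge e^{-\theta T}\) and \(\|\eta(T)\|\le1\), contrary to \eqref{eq:uniform}.
\end{proof}

Set \(t_k=N+kT\), \(k\ge0\). For \(t\in[t_k,t_{k+1})\), write \(\Phi_k(t)=\Phi(t_{k+1},t)\) and define
\begin{equation}
\begin{aligned}
Q(t)&=e^{-2\theta T}\mathrm{Id}+N\int_t^{t_{k+1}}\Phi_kBP_NB^*\Phi_k^*\,dr,\\
K(t)&=-NP_NB^*\Phi_k(t)^*Q(t)^{-1}\Phi_k(t).
\end{aligned}
\label{eq:gain}
\end{equation}
Set \(K(t)=0\) for \(t<N\). On each window, \eqref{eq:gain} is the classical linear-quadratic gain with a terminal penalty.

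\begin{proposition}[Delay-free stabilization]
\label{prop:gain}
Assume that \eqref{eq:obs} holds at \(s=t_k\) for every \(k\). Then \(K\) is uniformly bounded, and the evolution operator \(S\) of \(A+BK\) satisfies
\[
\|S(t_{k+1},t_k)\|\le e^{-\theta T},\quad
\|S(t,s)\|\le Me^{-\theta(t-s)}
\]
for some \(M\), all \(k\), and all \(t\ge s\ge0\).
\end{proposition}

\begin{proof}
Boundedness follows from \(Q\ge e^{-2\theta T}\mathrm{Id}\). Given \(\xi(t_k)\), set
\[
p=Q(t_k)^{-1}\Phi_k(t_k)\xi(t_k),
\]
and apply \(w(t)=-NP_NB^*\Phi_k(t)^*p\) in \eqref{eq:free}. Variation of constants gives \(\Phi_k(t)\xi(t)=Q(t)p\). Hence \(w=K\xi\) and \(\xi(t_{k+1})=e^{-2\theta T}p\).

Inequality \eqref{eq:obs} reads \(\|\Phi_k(t_k)^*p\|^2\le\langle Q(t_k)p,p\rangle\). Therefore
\begin{align*}
\langle Q(t_k)p,p\rangle&=\langle\xi(t_k),\Phi_k(t_k)^*p\rangle\\
&\le\|\xi(t_k)\|\,\langle Q(t_k)p,p\rangle^{1/2},
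\end{align*}
so \(e^{-\theta T}\|p\|\le\|\xi(t_k)\|\). This proves the first bound. The second follows by iteration, with \eqref{eq:energy} on \([0,N]\) and on incomplete windows.
\end{proof}

\subsection{Estimates of the Critical Rate}

Let \(\mathcal O\) be the largest open subset of \(I\) on which \(g=0\) almost everywhere. Its components are the \emph{actuator gaps}. Let \(h\) be their maximal length, with \(h=0\) if \(\mathcal O\) is empty. The case \(h=0\) includes actuated sets of arbitrarily small measure.

\begin{proposition}[Actuator-gap condition]
\label{prop:gap}
Assume \eqref{eq:coercive}, and let \(\theta<\mu_v\) satisfy
\begin{equation}
\frac{\Lambda h}{\sqrt{48\mu_v(\mu_v-\theta)}}
+\frac{h^2}{\pi^2}\Bigl(\frac\Lambda{\mu_v}+\|\alpha_1+\theta\|_\infty\Bigr)<\epsilon_1.
\label{eq:gap}
\end{equation}
Then \(\theta<\theta_*\). In particular, \(\theta_*\ge\mu_v\) if \(h=0\).
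\end{proposition}

\begin{proof}
Coercivity and the bounds on \(\lambda_1\), \(\lambda_2\), and \(\alpha_1+\theta\) pass to weak-\(*\) limits. Let \(\eta\) be a solution admitted in \eqref{eq:critical}. For almost every \(t\), the continuous function \(\phi(t)\) belongs to
\[
V_{\mathcal O}=\{f\in H_0^1(I):f=0\text{ on }I\setminus\mathcal O\}.
\]
Define \(p(t)\in V_{\mathcal O}\) by \(\langle p_x,f_x\rangle=\langle\phi,f\rangle\) for all \(f\in V_{\mathcal O}\). The map \(\phi\mapsto p\) is bounded from \(H^{-1}(I)\) to \(H_0^1(I)\), so \(\frac12\frac d{dt}\|p_x\|^2=\langle\phi_t,p\rangle\). On each gap \(J\), one has \(-p_{xx}=\phi\) with Dirichlet conditions. Thus, in \(L^2(J)\),
\[
\|p_x\|\le\frac h\pi\|\phi\|,\qquad\|p\|\le\frac{h^2}{\pi^2}\|\phi\|.
\]

An \(L^1\) bound is also needed:
\begin{equation}
\|p_x\|_{L^1(J)}\le\frac{|J|^{3/2}}{\sqrt{12}}\|\phi\|_{L^2(J)}.
\label{eq:L1}
\end{equation}
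Let \(a\) be the mean of \(\operatorname{sign}p_x\) on \(J\), and let \(F\in H_0^1(J)\) satisfy \(F'=\operatorname{sign}p_x-a\). Then \(\|p_x\|_{L^1(J)}=\int_JF\phi\), and \(F'\in[-1-a,1-a]\). On a component of \(\{F\ne0\}\) of length \(l\), the graph of \(|F|\) lies under a triangle of base \(l\) and height \(l(1-a^2)/2\le l/2\). Hence \(\int_JF^2\le\sum l^3/12\le|J|^3/12\), which proves \eqref{eq:L1}.

On each gap, split \(\Psi\) into its mean and a remainder. Apply \eqref{eq:L1} to the first part and the Poincar\'e--Wirtinger inequality to the second. Summation over the gaps gives
\[
|\langle\lambda_2\Psi,p_x\rangle|
\le M_{21}\Bigl(\frac h{\sqrt{12}}\|\psi\|+\frac{h^2}{\pi^2}\|\psi_x\|\Bigr)\|\phi\|.
\]
Set \(\epsilon_\theta=\epsilon_1-h^2\|\alpha_1+\theta\|_\infty/\pi^2\). Testing \eqref{eq:adjoint} with \(p\) and \(\psi\), and using \(\langle\phi_x,p_x\rangle=\|\phi\|^2\), yields
\begin{align*}
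\Bigl(\frac12\frac d{dt}-\theta\Bigr)\|p_x\|^2
&\ge\epsilon_\theta\|\phi\|^2-|\langle\lambda_2\Psi,p_x\rangle|,\\
\Bigl(\frac12\frac d{dt}-\theta\Bigr)\|\psi\|^2
&\ge R^2-M_{12}\|\phi\|\|\psi_x\|,
\end{align*}
where \(R^2=\mu_v\|\psi_x\|^2+(\mu_v-\theta)\|\psi\|^2\). For \(\mathcal E=\kappa\|p_x\|^2+\|\psi\|^2\), \(\kappa>0\), the Cauchy--Schwarz inequality gives
\[
\tfrac12\dot{\mathcal E}-\theta\mathcal E
\ge\kappa\epsilon_\theta\|\phi\|^2-\sqrt{Z(\kappa)}\,\|\phi\|R+R^2,
\]
with
\[
Z(\kappa)=\frac{\kappa^2M_{21}^2h^2}{12(\mu_v-\theta)}
+\frac{(\kappa M_{21}h^2/\pi^2+M_{12})^2}{\mu_v}.
\]
Direct minimization and \(\sqrt{a^2+b^2}\le|a|+|b|\) show that
\[
\inf_{\kappa>0}\frac{Z(\kappa)}{4\kappa}
\le\frac{\Lambda h}{\sqrt{48\mu_v(\mu_v-\theta)}}+\frac{\Lambda h^2}{\pi^2\mu_v}
<\epsilon_\theta.
\]
For a suitable \(\kappa\), it follows that \(\dot{\mathcal E}\ge2\theta\mathcal E\).

By continuity in time, \(\phi(0)=0\) outside \(\mathcal O\). Hence \(\eta(0)\ne0\) implies \(\mathcal E(0)>0\). Since \(\mathcal E\le C\|\eta\|^2\), this proves \(\theta_*\ge\theta\). The inequality is strict because \eqref{eq:gap} is an open condition on \(\theta\).
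\end{proof}

For a structured class of coefficients, no condition on the gaps is needed.

\begin{proposition}[Structured coefficients]
\label{prop:structured}
Assume that \(\lambda_2\) depends only on \(t\), has a fixed sign, and is bounded away from zero. Assume also that \(\alpha_2\) is independent of \(y\) and \(\alpha_2\le-\sigma\). Then \(\theta_*\ge\sigma\) for all \(\alpha_1\), \(\lambda_1\), and \(g\), with equality if \(\alpha_2\equiv-\sigma\).
\end{proposition}

\begin{proof}
The assumptions pass to \(\mathcal L(c)\). Suppose that a solution admitted in \eqref{eq:critical} has growth exponent below \(\sigma\). Almost everywhere on \(E\), the \(H^1\) functions \(q_\phi\) and \(\int\zeta\lambda_2\Psi\,dt\) coincide, and \(q_\phi'=0\) by \eqref{eq:flux}. Hence \(\Psi_x=0\) on \(E\times\mathbb R_+\). Then \(q_{\psi_0}=q_{\psi_0}'=0\) almost everywhere on \(E\), and \eqref{eq:flux} gives \(\Psi_t=-\alpha_2\Psi\) there. Thus
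\[
\|\Psi(t)\|_{L^2(E)}\ge e^{\sigma(t-s)}\|\Psi(s)\|_{L^2(E)},\quad t\ge s,
\]
which forces \(\Psi=0\) on \(E\times\mathbb R_+\).

The pair \((\phi,\Psi/d)\) is an adjoint solution with \(\lambda_1\) replaced by its mean in \(y\). Lemma~\ref{lem:uc}, applied on every interval \([s,s+1]\), gives \(\phi\equiv0\). The second equation in \eqref{eq:adjoint} then implies \(\|\psi(t)\|\ge e^{\sigma t}\|\psi(0)\|\) with \(\psi(0)\ne0\), a contradiction.

If \(\alpha_2\equiv-\sigma\), the solution \(\eta=(0,e^{\sigma t})\) is unobservable, so \(\theta_*=\sigma\).
\end{proof}

The next result requires neither coercivity nor structure.

\begin{proposition}[Generic coefficients]
\label{prop:generic}
Fix the diffusion coefficients, \(g\), \(\alpha_1\), and \(\lambda_1\). For each \(\theta\in\mathbb R\), the set of \((\alpha_2,\lambda_2)\) with \(\theta_*>\theta\) is open and dense in
\[
L^\infty(\Omega\times\mathbb R_+)\times L^\infty(I\times\mathbb R_+).
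\]
It is reached from any pair by a smooth perturbation of arbitrarily small \(L^\infty\) norm. Consequently, \(\theta_*=+\infty\) on a dense \(G_\delta\) set.
\end{proposition}

\begin{proof}
For openness, take \(\theta<\theta_1<\theta_2<\theta_*(c)\), and let \(K\) be the gain \eqref{eq:gain} for the rate \(\theta_2\). Keep \(K\) and replace \(c\) by a nearby \(c'\). By \eqref{eq:energy}, this changes \(S(t_{k+1},t_k)\) by at most \(C\|c'-c\|_\infty\), uniformly in \(k\). For \(c'\) close to \(c\), these operators have norm at most \(e^{-\theta_1T}\). Proposition~\ref{prop:necessary} with \(w=K\xi\) gives \(\theta_*(c')\ge\theta_1\).

For density, fix \(c\), \(\delta>0\), and \(\theta_1>\theta\). Let \(\mathcal K\) be the closed ball of radius \(\|c\|_\infty\) in \(\mathcal C(0,1)\), equipped with a metric for the weak-\(*\) topology. For \(\hat c\in\mathcal K\), take \(b\) from Lemma~\ref{lem:perturb}. Choose smooth \(b^n=(0,b_\alpha^n,0,b_\lambda^n)\), bounded by \(\delta\) and vanishing near \(t=0,1\), with \(b^n\to b\) almost everywhere.

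For some \(n\), inequality \eqref{eq:obs} holds on \([0,1]\), with rate \(\theta_1\) and \(N=n\), for all coefficients \(c'+b^n\) such that \(c'\in\mathcal K\) is within distance \(1/n\) of \(\hat c\). Indeed, if this failed for every \(n\), the limiting argument at the end of the proof of Proposition~\ref{prop:obs} would give an unobservable solution for \(\hat c+b\) with \(\|\eta(0)\|\ge e^{-\theta_1}\). Lemma~\ref{lem:perturb} excludes this.

Finitely many of the resulting open balls cover \(\mathcal K\). Let \(N\) be the largest of the associated integers; \eqref{eq:obs} is preserved when \(N\) increases. For each integer \(k\ge0\), select a ball containing \(c(k+\cdot)|_{(0,1)}\), and add the translate of its perturbation to \(c\) on \((k,k+1)\). The total perturbation is smooth and bounded by \(\delta\). The perturbed coefficients satisfy \eqref{eq:obs} with \(T=1\) at all integer times, so Propositions~\ref{prop:gain} and~\ref{prop:necessary} give \(\theta_*\ge\theta_1\). The last assertion follows from Baire's theorem.
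\end{proof}

\subsection{Closed-Loop Stability Analysis}

The delay is compensated by predicting both components of the coupled state:
\begin{equation}
\begin{aligned}
Y(t)&=\Phi(t+D,t)\xi(t)\\
&\quad+\int_0^D\Phi(t+D,t+r)Bz(r,t)\,dr,\\
U(t)&=K(t+D)Y(t).
\end{aligned}
\label{eq:feedback}
\end{equation}
At time \(t\), this law uses \((\xi,z)(t)\) and the coefficients on \((t,t+D+T)\). Its values lie in the fixed \(N\)-dimensional space \(P_NX\).

\begin{theorem}[Sharp exponential stabilization]
\label{thm:main}
Consider \eqref{eq:u}--\eqref{eq:v} with bounded measurable coefficients, \(|E|>0\), and any \(D>0\). Let \(\theta_*\) be defined by \eqref{eq:critical}.
\begin{enumerate}
\item[(i)] For every \(\theta<\theta_*\), there are \(T\) and \(N\), independent of \(D\), such that \eqref{eq:gain} and \eqref{eq:feedback} generate a unique global solution from every initial time \(s\ge0\) and every state in \(\mathcal X\). These solutions satisfy \eqref{eq:decay} with a common constant \(M\).

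\item[(ii)] The system is not uniformly stabilizable at any rate \(\theta>\theta_*\). It is therefore uniformly stabilizable at some positive rate if and only if \(\theta_*>0\).

\item[(iii)] Assume \eqref{eq:coercive} and \(\theta<\min\{\theta_*,\mu_v\}\). Then (i) remains true when \(v\) is replaced in \eqref{eq:feedback} by the solution \(\hat v\) of \eqref{eq:v} driven by the measured \(u\), with \(\hat v(s)=0\).

\item[(iv)] The condition \(\theta<\theta_*\) holds in each of the following cases:
\begin{enumerate}
\item[(a)] \eqref{eq:coercive} holds, \(\theta<\mu_v\), and \eqref{eq:gap} is satisfied, which is automatic if \(h=0\);
\item[(b)] the assumptions of Proposition~\ref{prop:structured} hold and \(\theta<\sigma\);
\item[(c)] \((\alpha_2,\lambda_2)\) belongs to the dense \(G_\delta\) set of Proposition~\ref{prop:generic}, and \(\theta\) is arbitrary.
\end{enumerate}
\end{enumerate}
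\end{theorem}

\begin{proof}
For (i), take \(T\) and \(N\) from Proposition~\ref{prop:obs}. On \([s,s+D]\), the state \(\xi\) is determined by the initial data and bounded through \eqref{eq:energy}. For every locally square-integrable input, variation of constants gives \(Y(t)=\xi(t+D)\). Hence \eqref{eq:feedback} is equivalent to
\[
U(t-D)=K(t)\xi(t),\qquad t\ge s+D.
\]
The closed loop thus has exactly one solution, given for \(t\ge s+D\) by \(\xi(t)=S(t,s+D)\xi(s+D)\). Proposition~\ref{prop:gain} yields the decay of \(\xi\) and \(U\). The decay of \(z\) follows from \(\|z(t)\|^2=\int_{t-D}^t\|U\|^2\).

For (ii), apply \eqref{eq:decay} with \(z(s)=0\). The input \(w(t)=U(t-D)\) satisfies \(\|w\|_{L^2(t,t+D;X)}=\|z(t)\|\). Proposition~\ref{prop:necessary} then gives \(\theta\le\theta_*\).

For (iii), the error \(\tilde v=v-\hat v\) solves \eqref{eq:v} with \(u=0\). It is independent of the input, and \eqref{eq:coercive} gives \(\|\tilde v(t)\|\le e^{-\mu_v(t-s)}\|v(s)\|\). The modified feedback is equivalent to
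\[
U(t-D)=K(t)\bigl[\xi(t)-\Phi(t,t-D)(0,\tilde v(t-D))\bigr]
\]
for \(t\ge s+D\). The delay-free closed loop is therefore forced by a given term decaying at rate \(\mu_v>\theta\). Variation of constants with \(S\) proves existence, uniqueness, and \eqref{eq:decay}.

Assertion (iv) follows from Propositions~\ref{prop:gap}, \ref{prop:structured}, and~\ref{prop:generic}.
\end{proof}

The hypotheses of \cite[Theorem~11]{CB} are preserved by forward translation, and its constants depend on the time-varying coefficients only through their bounds and \(\mu_v\). It thus gives uniform stabilizability at a positive rate. By (ii), every system covered by that theorem has \(\theta_*>0\) and is covered by (i) and (iii).

\section{Illustrative Examples}
\label{sec:examples}

Three examples examine the range of Theorem~\ref{thm:main} and the role of its assumptions. All are treated analytically.

\subsection{Benchmark Parameter Set}

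The simulations in \cite[Section~4]{CB} use \(\ell=200\), \(d=100\), \(\epsilon_2=\bar\epsilon_2=0.04\), and coefficients satisfying
\[
g\ge0.02,\quad\|\lambda_1\|_\infty=0.0345,\quad\|\lambda_2\|_\infty=0.0275,
\]
\[
7.2\times10^{-4}\le-\alpha_2\le9.24\times10^{-4}.
\]
The small-gain condition is not claimed there for these data, and it does fail. A constant test function in \eqref{eq:coercive} shows that \(\mu_v\le9.24\times10^{-4}\). In the notation of \cite{CB}, \(\Gamma=G_{u\mathfrak d}G_{\mathfrak du}\), with \(G_{\mathfrak du}\ge\Lambda/\mu_v>102\) and
\[
G_{u\mathfrak d}\ge\int_0^D\|e^{A_nr}\|_{X\to H_0^1}\,dr\ge\frac{\pi D}\ell.
\]
The last bound holds because \(\sin(\pi x/\ell)\) is an unstable eigenfunction of the nominal operator \(A_n\). Thus \(\Gamma>1.6D\) for every feedback gain, and \(\Gamma>190\) at the representative delay \(D=120\).

On the other hand, \(h=0\) and \eqref{eq:coercive} holds with \(\mu_v=7.2\times10^{-4}\). Theorem~\ref{thm:main} gives stabilization from shoreline measurements at every smaller rate and for every delay.

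\subsection{Optimality of the Gap Constant}

As in the counterexamples of \cite{DL2}, the coefficients are built from a prescribed unobservable solution. Here the construction must also preserve coercivity.

\begin{proposition}[Extremal coefficients]
\label{prop:sharp}
Let \(\epsilon_2>\mu>0\), \(\bar\epsilon_2\ge\mu\), \(\beta>0\), and
\[
\theta_0>\mu-\Bigl(1-\frac\mu{\epsilon_2}\Bigr)\frac{\beta^2}{48\mu}.
\]
There is a sequence of profiles and time-independent coefficients with \(\alpha_1\equiv-\theta_0\), satisfying \eqref{eq:coercive} with \(\mu_v=\mu\), for which
\[
h\to0,\qquad\Lambda h\to\beta\epsilon_1,\qquad\theta_*\le\theta_0.
\]
\end{proposition}

\begin{proof}
For \(n\ge2\), set \(h=(1-1/n)\ell/n\). Let \(\mathcal O\) be the union of the intervals \((j\ell/n,j\ell/n+h)\), \(0\le j<n\), and define
\[
g=\mathbf 1_{I\setminus\mathcal O},\qquad
b(x)=\frac\beta h\operatorname{dist}(x,\mathbb R\setminus\mathcal O).
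\]
On \(I\), the function \(b\) has period \(\ell/n\), is bounded by \(\beta/2\), and has mean square \(m_b=(1-1/n)\beta^2/12\). Put
\[
\delta=\epsilon_2-\mu,\quad r=-\frac{\delta b}{2\mu},\quad p=\frac{r-b}{\epsilon_2},
\]
and choose
\[
\lambda_1=1,\quad\lambda_2=-\frac{\epsilon_1}d(b'+pb),\quad\alpha_2=-\theta_0-r'-pr.
\]
These coefficients are bounded for each \(n\), and \(\Lambda h=\beta\epsilon_1+O(1/n)\).

The functions \(\psi=\exp\int_0^xp\) and \(\phi=b\psi\) satisfy
\[
\epsilon_1\phi'+\lambda_2\Psi=0,\qquad\epsilon_2\psi'+\lambda_1\phi=r\psi.
\]
Moreover, \(g\phi=0\), and both \(\phi\) and \(r\psi\) vanish at \(x=0,\ell\). Hence \(e^{\theta_0t}(\phi,\psi)\) is an unobservable solution, and \(\theta_*\le\theta_0\).

It remains to check coercivity. With \(c_0=\delta/(4\mu\epsilon_2)\), one has \(pr-r^2/\delta=c_0b^2\). The function \(R=c_0\int_0^x(b^2-m_b)\) is \(O(1/n)\) and vanishes at \(x=0,\ell\). For \(f\in H^1(\Omega)\), integration by parts and Young's inequality give
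\[
\delta\|f_x\|^2+\int_\Omega(r+R)'f^2\ge-\frac1\delta\int_\Omega(r+R)^2f^2.
\]
The left side of \eqref{eq:coercive} minus \(\mu\|f\|_{H^1}^2\) is therefore at least
\begin{align*}
&\int_\Omega\Bigl(\theta_0-\mu+pr-R'-\frac{(r+R)^2}\delta\Bigr)f^2\\
&\qquad=\int_\Omega\bigl(\theta_0-\mu+c_0m_b+O(1/n)\bigr)f^2.
\end{align*}
Since \(c_0m_b\to(1-\mu/\epsilon_2)\beta^2/(48\mu)\), this is nonnegative for large \(n\).
\end{proof}

Proposition~\ref{prop:gap} consequently becomes false if \(48\) is replaced by any larger constant \(C\). Given \(\theta<\mu\), choose
\[
48\mu(\mu-\theta)<\beta^2<C\mu(\mu-\theta),
\]
and take \(\epsilon_2\) so large that some \(\theta_0<\theta\) is admissible. The modified condition holds for large \(n\), although \(\theta_*<\theta\). The choice \(\theta=0\) gives coercive systems that cannot be stabilized.

\subsection{Necessity of Coefficient Preview}

The last example uses an adversarial choice of coefficients, in the spirit of the feedback limitations of \cite{XG}. Let \(g=1\), \(\lambda_1=\lambda_2=0\), \(\alpha_2=-1\), and
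\[
\alpha_1=\epsilon_1\pi^2/\ell^2+a(t),
\]
where \(a=a_k\in\{0,m\}\) on \([s_k,s_{k+1})\) and \(s_k=kD/2\). Each such system is stabilized by Theorem~\ref{thm:main}, case (iv)(a).

\begin{proposition}[Failure without preview]
\label{prop:preview}
Assume \(mD\ge2\log3\). Take \(u(0)=\sin(\pi x/\ell)\), \(v(0)=0\), and zero input history. Consider any rule \(a\mapsto U\in L^2_{\rm loc}([0,\infty);X)\) for which \(U|_{(0,t)}\) depends only on \(a|_{(0,t)}\), for every \(t\). Then, for some \(a\), the state \((\xi,z)\) does not tend to zero.
\end{proposition}

\begin{proof}
Let \(u_1(t)\) and \(w_1(t)\) be the first sine coefficients of \(u(t)\) and \(U(t-D)\), so that \(\dot u_1=au_1+w_1\). Given \(a_0,\dots,a_{k-1}\), the function \(w_1\) is determined up to time \(s_{k+2}\). The two possible values of \(u_1(s_{k+1})\) differ by
\begin{align*}
\Delta_k&=(e^{mD/2}-1)u_1(s_k)\\
&\quad+\int_{s_k}^{s_{k+1}}\bigl(e^{m(s_{k+1}-t)}-1\bigr)w_1(t)\,dt.
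\end{align*}
The integral in \(\Delta_{k+1}\) does not depend on \(a_k\). The two possible values of \(\Delta_{k+1}\) thus differ in modulus by \((e^{mD/2}-1)|\Delta_k|\ge2|\Delta_k|\). Choose \(a_k\) inductively so that \(|\Delta_{k+1}|\ge|\Delta_k|\). The conclusion follows from \(\Delta_0\ne0\) and \(|\Delta_k|\le C\|(\xi,z)(s_k)\|_{\mathcal X}\).
\end{proof}

This covers every well-posed feedback, linear or not, that uses only present and past values of the state and the coefficients.

\section{Conclusion}

For coefficients known over a finite preview horizon, uniform exponential stabilizability of the delayed shoreline--bathymetry system has been characterized by the positivity of one delay-independent exponent. Every rate below this exponent is achieved by a finite-rank predictor feedback. Under coercivity, an explicit actuator-gap condition is sufficient, and it holds for arbitrary coupling when there are no gaps. For generic bounded coefficients, every rate is achievable by state feedback through any fixed nonzero profile.

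The rank \(N\) and the window length \(T\) are obtained by compactness, and no explicit bounds on them are given. Such bounds, and the attainability of the rate \(\theta_*\) itself, are left open.

\end{document}
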